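# Power Laws for the Conditioning of Two-Layer Regression with ReLU Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order analyses of two-layer softmax-ReLU regression depend on the smallest singular value $\sigma$ of the network Jacobian over all activation regions. We ask how $\sigma$ changes as the hidden layer widens. We ask the same about the lower Lipschitz constant $\lambda$ of the network.

Take Gaussian weights, $d$ inputs, $n$ hidden units and $m$ outputs. For $m\le 3d-4$ we prove that width harms conditioning according to two different power laws,
$$\sigma=\Theta(d/n)^{\frac{d-1}{m-d+1}}\quad(m\ge d),\qquad \lambda=\Theta(d/n)^{\frac{d-2}{2(m-2d+1)}}\quad(m\ge 2d).$$
The constants in $\Theta$ are absolute. For $m=\alpha d$ with $\alpha>3$, the decay stops at a level that behaves as $\exp(-\Theta(1/(\alpha-3)))$ when $\alpha\downarrow3$. Each bound holds with probability bounded below uniformly in $n,m,d$, and with probability tending to one when the three grow proportionally. As an application, we determine the order of the Hessian ratio and of the quadratic growth constant of the regression loss.

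## 1 Introduction

**Wide networks.** Width is usually an advantage in the theory of neural networks. A wide random layer concentrates around its mean, and it preserves distances up to a constant factor [HV17, DRZ20, XZ25]. In a complete model, however, the wide layer is followed by a narrow output layer. Extra hidden units create extra activation regions, and the output layer must behave well on all of them.

**Regression with nonlinear units.** Let $\phi$ be the entrywise ReLU. Motivated by attention, Deng, Song and Xie introduced the following problem.

**Definition 1** (Two-layer regression [DSX23]). Let $A_1\in\mathbb R^{n\times d}$, $A_2\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $W$ be diagonal. Put $F(x):=A_2\phi(A_1x)$ and
$$L(x):=\tfrac12\|\mathrm{Softmax}(F(x))-b\|^2,\qquad L_{\rm reg}(x):=L(x)+\tfrac12\|WF(x)\|^2 .$$

Inside an activation region, the Jacobian of $F$ is
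$$C(x):=A_2D_xA_1,\qquad D_x:=\mathrm{diag}(\mathbf 1[A_1x>0]).$$
The regularization weights and the iteration bound of [DSX23] depend on $\sigma_{\min}(C(x))$. That work takes $n$ large with the aim of giving $C(x)$ full rank, and it leaves the singular value unestimated. We study this quantity together with its global counterpart.

**Definition 2** (Local and global conditioning).
$$\sigma:=\min_{x\ne0}\sigma_{\min}(C(x)),\qquad \lambda:=\inf_{x\ne y}\frac{\|F(x)-F(y)\|}{\|x-y\|}.$$

Our question is: *how large are $\sigma$ and $\lambda$, as functions of $n$, $m$ and $d$?* Write $n=\xi d$ and $m=\alpha d$. For Gaussian weights and large $d$, our answers are as follows.

- For $1<\alpha<3$, $\sigma$ has order $\xi^{-1/(\alpha-1)}$.
- For $2<\alpha<3$, $\lambda$ has order $\xi^{-1/(2\alpha-4)}$, which is polynomially smaller. At $\alpha=2.5$ the two orders are $\xi^{-2/3}$ and $\xi^{-1}$. For a single ReLU layer, in contrast, the two quantities agree within a factor of two [FH25].
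- For $\alpha>3$, both quantities level off. The level vanishes exponentially fast in $1/(\alpha-3)$.

The theorems are non-asymptotic, and the power laws have no logarithmic loss.

**Roadmap.** Section 2 fixes notation and Section 3 describes the model. Sections 4 and 5 state the results below and above $3d$ outputs. Section 6 applies them to the regression loss. Section 7 reviews related work and Section 8 concludes. The proofs are in the appendix.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $\mathbb B(x,r)$ for a closed ball. The letters $K$ and $c$ denote large and small positive absolute constants, which may change from line to line. The matrices $D_x$ are called *patterns*.

A random variable $X$ is *typically at most* $B$ if both of the following hold:
$$\Pr[X\le B]\ge c,\qquad \Pr\big[X\le B+K\sqrt{(\log d)/d}\,\big]\ge1-K/d .$$

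## 3 Model Overview

### 3.1 Our model

The next assumption is in force throughout. Its scaling gives $\mathbb E[C(x)^\top C(x)]=I$ for each $x\neq0$.

**Assumption 3** (Gaussian weights). We have $d\ge3$, $m\ge d$ and $\xi:=n/d\ge\xi_0$, where $\xi_0$ is a large absolute constant. All entries of $A_1$ and $A_2$ are independent, with laws $\mathcal N(0,2/n)$ and $\mathcal N(0,1/m)$ respectively.

### 3.2 Hessian of the loss function

**Lemma 4** ([DSX23]). Let $\|b\|\le1$. In the interior of each activation region,
$$\nabla^2L_{\rm reg}(x)=C(x)^\top(B(x)+W^2)C(x),\qquad -20I\preceq B(x)\preceq20I .$$

This is the only result of [DSX23] that we use. It does not give convexity across the boundaries between regions, and we do not assume such convexity.

## 4 Conditioning below $3d$ outputs

Define
$$\gamma_1:=\frac{d-1}{m-d+1},\qquad\gamma_2:=\frac{d-2}{2(m-2d+1)} .$$

**Theorem 5** (Smallest singular value). Suppose that $m\le3d-4$, or that $m=3d-3$ and $\xi\le e^{cd}$. Then

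- Part 1. $\sigma\ge(c/\xi)^{\gamma_1}$ with probability at least $1-2e^{-d}$.
- Part 2. $\sigma$ is typically at most $(K/\xi)^{\gamma_1}$.

**Theorem 6** (Lower Lipschitz constant). Suppose in addition that $m\ge2d$. Then

- Part 1. $\lambda\ge(c/\xi)^{\gamma_2}$ with probability at least $1-2e^{-d}$.
- Part 2. $\lambda$ is typically at most $(K/\xi)^{\gamma_2}$.

We have $\gamma_2>\gamma_1$ for $2d\le m<3d-3$. Both exponents equal $1/2$ at $m=3d-3$.

Here is the intuition, ignoring factors $K^d$. There are $\xi^{d-1}$ regions, and each Jacobian is within $t$ of a singular matrix with probability $t^{m-d+1}$. This suggests $\gamma_1$.

The constant $\lambda$ is decided by short chords that cross about $d$ region boundaries. Near each region, their normalized images under the hidden layer form a $(2d-1)$-dimensional set, which has thickness $\xi^{-1/2}$ in $d$ directions. The expected count becomes $\xi^{d-1}\xi^{-d/2}t^{m-2d+1}$, which suggests $\gamma_2$.

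The difficulty is that the regions are strongly dependent: two orthogonal inputs share half of their active units. We show that the relevant second moment is nevertheless bounded by an absolute constant (Lemma 19).

## 5 Conditioning above $3d$ outputs

**Theorem 7** (Saturation). Let $m\ge3d-2$, and put
$$\ell:=\min\Big\{\log\xi,\ \frac m{m-3d+3}\Big\}.$$

- Part 1. $\sigma\ge\lambda\ge e^{-K\ell}$ with probability at least $1-2e^{-d}$.
- Part 2. $\sigma$ is typically at most $Ke^{-c\ell}$.

Thus, for $\alpha$ slightly above $3$, widening does harm until $\log\xi$ is of order $1/(\alpha-3)$, and then the decay stops.

## 6 Conditioning of the regression loss

The bound of [DSX23] on the number of Newton steps is $O(N^2\log(1/\epsilon))$, where $N$ is an upper bound on
$$N_\star:=\sup_{x,y}\|\nabla^2L_{\rm reg}(x)^{-1}\nabla^2L_{\rm reg}(y)\| .$$
Here $x$ and $y$ range over the interiors of regions.

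We also consider quadratic growth. Let $\mu_\star$ be the largest $\mu$ such that $L(x)\ge\mu\|x-x^*\|^2$ whenever $x,x^*\in\mathbb B(0,R)$ and $b=\mathrm{Softmax}(F(x^*))$.

**Corollary 8.** Suppose the following conditions hold:

- $\alpha>1$, $\xi\ge\xi_0$ and $R>0$ are fixed, $m=\lceil\alpha d\rceil$, $n=\lceil\xi d\rceil$, and $d\to\infty$.
- $\|b\|\le1$, and $W=wI$ with $w^2\ge40$.

Then, with probability tending to one and up to factors depending only on $\alpha$ and $R$:

- Part 1. $N_\star\asymp\xi^{2/(\alpha-1)}$ if $\alpha<3$, and $N_\star\asymp1$ if $\alpha>3$.
- Part 2. $m^2\mu_\star\asymp\xi^{-1/(\alpha-2)}$ if $2<\alpha<3$, and $m^2\mu_\star\asymp1$ if $\alpha>3$.

In particular, increasing $w$ does not remove the dependence of $N_\star$ on the width.

## 7 Related Work

**Attention-inspired regression.** [DLS23] analyzed an approximate Newton method for softmax regression, and [DSX23] added the ReLU layer. Both treat a smallest singular value as a given parameter. For one random matrix its order is known [RV09]. Our $\sigma$ is a minimum over exponentially many dependent matrices.

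**Generative priors.** [BJPD17] and [HV17] proved recovery guarantees for ReLU generators of bounded depth from order $d\log n$ Gaussian measurements. [DRZ20] showed that constant expansion suffices for the uniform concentration used in [HV17]. These results concern many measurements and do not describe the range $m<3d$. We use the two-pattern kernel of [HV17].

**Injectivity and Lipschitz constants.** [PKL+20] used random projections to show that roughly doubling the dimension is enough for injectivity. Theorem 6 gives the stability of such a projection for a Gaussian layer. The injectivity threshold of one layer is studied in [MBB+23, Xie26], and its lower Lipschitz constant in [FH25, XZ25]. Upper Lipschitz constants of random networks are estimated in [GSTV23, DFG+25].

**Hitting probabilities.** Covering bounds and second-moment capacity bounds are the classical tools for deciding whether a Gaussian field hits a set [BLX09]. They were applied to matrix-valued fields in [JN18, LSXY22], and we follow the same scheme.

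That theory already indicates where the transition should lie for fixed $d$ and infinite width. The Jacobian then has the regularity of Brownian motion on $\mathbb S$, so its range has dimension $2(d-1)$, while singular matrices have codimension $m-d+1$. We do not claim this count as a contribution. Our contributions are the two finite-width laws, the saturation level, and their uniformity in the dimension.

## 8 Conclusion

We have determined how the local and global conditioning of a Gaussian two-layer ReLU network depend on its width. Independence of the layers matters: the tied choice $A_2=A_1^\top$ gives $\sigma\ge1/4$ with only $d$ outputs, on the event of Lemma 12.

Some cases remain. We do not treat $m=3d-3$ at widths $\xi>e^{cd}$, or $\lambda$ for $m<2d$. When an upper bound is much smaller than $\sqrt{(\log d)/d}$, we obtain it only with constant probability.

# Appendix

**Roadmap.** Section A collects standard facts. Section B studies the patterns of the hidden layer. Section C bounds $\sigma$ and $\lambda$ from below, and Section D bounds them from above. Section E assembles the main results.

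## A Preliminary

We freely use Gaussian concentration, subgaussian covariance estimation, and the inequalities of Sudakov–Fernique, Chevet and Dudley [Ver18]. The Gaussian width of a set $U$ is $\mathbb E\sup_{s\in U}\langle g,s\rangle$, with $g$ standard Gaussian.

For unit vectors put $\mathrm{sn}(Y,Y'):=(1-\langle Y,Y'\rangle^2)^{1/2}$. This is the distance from either vector to the line through the other, so it is $1$-Lipschitz in each argument.

**Fact 9** (Probability).

- Part 1. Let $g\sim\mathcal N(0,I_j/j)$. Then $\Pr[\|g\|\le t]\le(Kt)^j$. This probability is at least $(ct)^j$ for $t\le1$, and at least $1/2$ for $t\ge1$.
- Part 2. Let $Y,Y'$ be unit vectors and $p:=\Pr[\|A_2Y\|\le\epsilon]$. Then
$$\Pr[\|A_2Y\|\le\epsilon,\ \|A_2Y'\|\le\epsilon]\le p^2\min\{\mathrm{sn}(Y,Y')^{-m},1/p\}.$$
- Part 3 ([Oli13, Theorem 3.1]). Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^q$, where $\mathbb E\langle X,z\rangle^4\le H(\mathbb E\langle X,z\rangle^2)^2$ for all $z$. For $\delta\in(0,1)$, we have $\frac1n\sum_iX_iX_i^\top\succeq(1-\delta)\mathbb EXX^\top$ with probability at least $1-2e^{q-c\delta^2n/H}$.

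For Part 2, condition on $A_2Y$, remove the conditional mean of $A_2Y'$ by Anderson's inequality [And55], and rescale.

**Fact 10** (Geometry).

- Part 1. A cap of radius $\rho$ in $\mathbb S$ is covered by $(K+K\rho/u)^{d-1}$ sets of diameter $u$. A set of diameter $u$ has normalized measure at most $(Ku)^{d-1}$.
- Part 2. The angle between a uniform point of $\mathbb S$ and a fixed point has density at most $K\sqrt d\sin^{d-2}\theta$. We write $\zeta$ for the cosine of this angle.
- Part 3 (Lévy's isoperimetric inequality). If $f$ is odd and $1$-Lipschitz on $\mathbb S$, then $|f|$ is stochastically dominated by $\arcsin|\zeta|$.
- Part 4 ([Cov65]). Almost surely, each $D_x$ with $x\ne0$ is the pattern of an open region, and there are at most $(K\xi)^{d-1}$ open regions. In particular, $\lambda\le\sigma$.

## B Activation patterns

### B.1 Patterns in a ball

For $x\in\mathbb S$, let $D,D'$ range over the distinct patterns of points in $\mathbb B(x,r)$. Define
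$$\kappa(x,r):=\max_{D,D'}\|(D-D')A_1\|,\qquad \Xi(x,r):=\sum_{D,D'}\exp\big(n\|(D-D')A_1\|^2/64\big).$$
The quantity $\Xi$ controls both $\kappa$ and the number of pairs of patterns. We will also use the identity
$$\phi(A_1z')-\phi(A_1z)=\int_0^1D_{z+u(z'-z)}A_1(z'-z)\,\mathrm du. \tag{1}$$
It shows that $\mathrm{Err}_x(z):=\phi(A_1z)-D_xA_1z$ is $\kappa(x,r)$-Lipschitz on the convex cone generated by $\mathbb B(x,r)$.

**Lemma 11.** For fixed $x\in\mathbb S$ and $r\le1/2$, we have $\mathbb E\,\Xi(x,r)\le e^{K(d+nr)}$.

*Proof.* Write $A_1=\sqrt{2/n}\,G$, with rows $g_i$ and row submatrices $G_J$. If $D_z$ and $D_x$ differ at $i$, then $|\langle g_i,x\rangle|\le|\langle g_i,z-x\rangle|$.

For a pair $(D,D')$, let $J$ be the set of indices where at least one of the two differs from $D_x$. Then $\|G_Jx\|^2\le2r^2\|G_J\|^2$. Put $H_J:=\|G_J(I-xx^\top)\|$. Since $\|G_J\|^2\le\|G_Jx\|^2+H_J^2$, we get
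$$\|G_J\|^2\le2H_J^2,\qquad\|G_Jx\|\le2rH_J .$$
Hence the pair contributes at most $e^{H_J^2/16}$ to $\Xi$. For a fixed set $J$ of size $j\ge1$,
$$\mathbb E\big[e^{H_J^2/16}\mathbf 1[\|G_Jx\|\le2rH_J]\big]\le\mathbb E\big[e^{H_J^2/16}(KrH_J/\sqrt j)^j\big]\le(Kr)^j\,\mathbb Ee^{H_J^2/8}\le(Kr)^je^{Kd}.$$
The first step uses Fact 9 and the independence of $G_Jx$ and $H_J$. The second uses $y\le Ke^{y^2/16}$. The third uses Gaussian concentration and $\mathbb EH_J\le\sqrt d+\sqrt j$.

At most $3^j$ pairs give the same $J$. Therefore $\mathbb E\,\Xi\le e^{Kd}\sum_j\binom nj(3Kr)^j\le e^{Kd+3Knr}$. ∎

### B.2 A uniform event

Put $\Sigma_x:=A_1^\top D_xA_1$. For fixed $x\neq 0$ and $\delta\in(0,1)$, covariance estimation gives
$$\Pr[\|\Sigma_x-I\|>\delta]\le2e^{Kd-c\delta^2n}. \tag{2}$$

**Lemma 12.** There is an event $\mathcal G$, depending only on $A_1$ and of probability at least $1-e^{-d}$, on which the following hold.

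- Part 1. $\|A_1\|\le2$.
- Part 2. $\kappa(x,r)^2\le K(r+\xi^{-1/2})$ for all $x\in\mathbb S$ and $r>0$.
- Part 3. $\sigma_{\min}(D_xA_1)\ge1/2$ for all $x\ne0$.
- Part 4. $\|\phi(A_1x)-\phi(A_1y)\|\ge\|x-y\|/4$ for all $x,y$.

*Proof.* Part 1 fails with probability at most $e^{-cn}$.

**Proof of Part 2.** For each dyadic $r\in[\xi^{-1/2},1/4]$, take an $r$-net of $\mathbb S$. Its size is at most $(K/r)^d\le e^{Knr}$. By Lemma 11 and Markov's inequality, all its points satisfy $\kappa(x_0,2r)^2\le Kr$, except with probability $e^{-nr}$. These probabilities sum to at most $2e^{-\sqrt{nd}}$.

Every ball $\mathbb B(x,r)$ with $x\in\mathbb S$ lies in some $\mathbb B(x_0,2r)$. Other radii follow from monotonicity and $\kappa\le2$.

**Proof of Part 3.** Apply (2) on a net of small constant radius, and extend to all of $\mathbb S$ by Part 2. The additional failure probability is $e^{-cn}$.

**Proof of Part 4.** We use the midpoint argument of [FH25]. If $u+u'>0$, then $|\phi(u)-\phi(u')|\ge|u-u'|/2$. So the left side is at least $\|D_{x+y}A_1(x-y)\|/2$. Now use Part 3, and continuity when $x+y=0$. ∎

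### B.3 Two patterns

Let $x,y$ make an angle $\theta\in(0,\pi)$, and put $a:=1-\theta/\pi$. Integration over a planar wedge gives [HV17]
$$Q:=\mathbb E[A_1^\top D_xD_yA_1]=aI+\tfrac{\sin\theta}\pi M .$$
Here $M$ exchanges $x/\|x\|$ and $y/\|y\|$, and vanishes on their orthogonal complement. Thus $I-Q$ has eigenvalue $(\theta-\sin\theta)/\pi$ on the bisector, and its other eigenvalues lie in $[\theta/\pi,2\theta/\pi]$.

**Lemma 13.** For fixed $x,y\in\mathbb S$ and $\delta\in(0,1)$, the following hold.

- Part 1. With probability at least $1-2e^{2d-c\delta^2n\sin\theta}$, all $v,w$ satisfy
$$\|D_xA_1v-D_yA_1w\|^2\ge(1-\delta)(\|v\|^2+\|w\|^2-2v^\top Qw). \tag{3}$$
- Part 2. Let $v\perp x$ be a unit vector and $\nu:=\langle v,y\rangle/\sin\theta$. Then $\|Qv\|^2\le a^2+\nu^2$ and $\|Qv\|^2\le\max\{a^2,0.352\}$.

*Proof.* **Proof of Part 1.** Let $X=\sqrt2\,(\mathbf 1[\langle g,x\rangle>0]g,\ \mathbf 1[\langle g,y\rangle>0]g)$. A linear form in $X$ is supported on three convex wedges, and is linear in $g$ on each. Each wedge has probability at least $\sin\theta/(2\pi)$.

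A Gaussian conditioned on a wedge is log-concave. So the conditional fourth moment is at most $K$ times the square of the conditional second moment [Bor74]. Part 3 of Fact 9 therefore applies with $H=K/\sin\theta$.

**Proof of Part 2.** We have $\|Qv\|^2=(1-\nu^2)a^2+\nu^2\chi(\theta)$, where
$$\pi^2\chi=(\pi-\theta)^2+\sin^2\theta-(\pi-\theta)\sin2\theta,\qquad\pi^2\chi'=4\cos\theta\,(\sin\theta-(\pi-\theta)\cos\theta).$$
Let $\theta_1\in(0,\pi/2)$ solve $\tan\theta_1=\pi-\theta_1$. On $(0,\theta_1]$ we have $\sin\theta\le(\pi-\theta)\cos\theta$, which gives $\chi\le a^2$. On $[\theta_1,\pi)$ the maximum is $\chi(\pi/2)=1/4+1/\pi^2<0.352$. Both claims follow. ∎

## C Lower bounds

For $x,v\in\mathbb S$ and $0<r\le2$, define the *secant*
$$s(x,v,r):=\big(\phi(A_1(x+rv))-\phi(A_1x)\big)/r .$$
By homogeneity, $\lambda$ is the infimum of $\|A_2s\|$ over all secants. Each vector $D_xA_1v$ is a secant. On $\mathcal G$, all secants have norm in $[1/4,2]$.

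A *$t$-piece* is a set of diameter at most $Kt$ and Gaussian width at most $Kt\sqrt d$. By Sudakov–Fernique, a $K$-Lipschitz image of a subset of $\mathbb R^{3d}$ of diameter $Kt$ is a $t$-piece.

### C.1 One piece

**Lemma 14.** If $U$ is a fixed $t$-piece whose elements have norm at least $1/4$, then $\Pr[\inf_{s\in U}\|A_2s\|\le t]\le(Kt)^m$.

*Proof.* We may assume that $U$ has diameter at most $1/8$, since otherwise the bound is trivial. Fix $s_0\in U$, let $e=s_0/\|s_0\|$, and put
$$\Omega:=\sup_{s\in U}\|A_2(I-ee^\top)(s-s_0)\| .$$
This variable is independent of $A_2e$. Chevet's inequality and Gaussian concentration give $\mathbb E\Omega^m\le(Kt)^m$.

Since $\langle s,e\rangle\ge1/8$ on $U$, the event in question implies $\|A_2e\|\le8(t+\Omega)$. Condition on $\Omega$ and apply Fact 9. ∎

### C.2 Covering the secants

**Lemma 15.** For $0<t\le1/2$, the following hold.

- Part 1. $\Pr[\mathcal G,\ \sigma\le t]\le K^m\xi^{d-1}t^{m-d+1}$.
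- Part 2. If $t\le\xi^{-1/2}$, then $\Pr[\mathcal G,\ \lambda\le t]\le K^m\xi^{(d-2)/2}t^{m-2d+1}$.
- Part 3. If $t\ge\xi^{-1/5}$, then $\Pr[\mathcal G,\ \lambda\le t]\le K^mt^{m-3d+3}$.
- Part 4. $\max_x\|C(x)\|\le K$ with probability at least $1-2e^{-d}$.

*Proof.* We work on $\mathcal G$. By Lemma 14, for Parts 1–3 it suffices to bound the expected number of $t$-pieces in a cover.

**Proof of Part 1.** There are at most $(K\xi)^{d-1}$ patterns $D$. Each set $DA_1\mathbb S$ is covered by $(K/t)^{d-1}$ pieces.

**Long secants.** Let $\max\{t^2,1/\xi\}\le\rho\le2$, and consider $r\in[\rho,2\rho]$. Take a $\rho$-net of $\mathbb S$. For a net point $x_0$, put $\kappa=\kappa(x_0,3\rho)$. If $\|x-x_0\|\le\rho$, then
$$s(x,v,r)=D_{x_0}A_1v+\big(\mathrm{Err}_{x_0}(x+rv)-\mathrm{Err}_{x_0}(x)\big)/r .$$
This is a $K$-Lipschitz function of $(\kappa x/\rho,\ v,\ \kappa r/\rho)$. So these secants are covered by
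$$(K/t)^{d-1}(K+K\kappa/t)^d\le K^d\,t^{-(2d-1)}\rho^{d/2}(1+\kappa/\sqrt\rho)^d$$
pieces. We use the elementary inequality
$$(1+y)^d\le K^de^{dy^2/64}\qquad(y\ge0). \tag{4}$$
Since $d/\rho\le n$, Lemma 11 and Jensen's inequality give $\mathbb E[\mathbf 1_{\mathcal G}\,e^{d\kappa^2/(64\rho)}]\le K^d$. When $3\rho>1/2$, the same bound follows from $\kappa\le2$.

Now sum over the $(K/\rho)^{d-1}$ net points and over dyadic $\rho$. The sum is geometric because $d\ge3$. For any $\rho_0\ge\max\{t^2,1/\xi\}$, the expected number of pieces needed for all $r\ge\rho_0$ is at most
$$K^d\rho_0^{-(d-2)/2}\,t^{-(2d-1)}. \tag{5}$$

**Proof of Part 2.** Use (5) with $\rho_0=1/\xi$. For $r\le1/\xi$, take a $(1/\xi)$-net. The endpoints $x$ and $x+rv$ lie in some $\mathbb B(x_0,2/\xi)$. If their patterns are $D$ and $D'$, then
$$s=D'A_1v+w,\qquad w:=(D'-D)A_1x/r .$$
The vector $w$ lies in the range of $(D'-D)A_1$, which has dimension at most $d$. Also $\|w\|\le\|(D-D')A_1\|$, because $|(A_1x)_i|\le r|(A_1v)_i|$ wherever the patterns differ. By (4), the number of pieces needed at $x_0$ is at most
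$$\sum_{D,D'}(K/t)^{d-1}\big(K+K\|(D-D')A_1\|/t\big)^d\le K^d\,t^{-(2d-1)}\xi^{-d/2}\,\Xi(x_0,2/\xi).$$
There are $(K\xi)^{d-1}$ net points, and $\mathbb E\,\Xi(x_0,2/\xi)\le K^d$. So the expected total again satisfies (5), and Part 2 follows.

**Proof of Part 3.** With $\rho_0=t^2$, the bound (5) equals $K^dt^{-(3d-3)}$. For $r\le t^2$, take $x_0$ in a $t^2$-net and $v_0$ in a $t$-net. There are $K^dt^{-(3d-3)}$ choices. By (1), each such secant lies in the convex hull of one of the sets
$$U:=\{D_zA_1v:\ z\in\mathbb B(x_0,2t^2),\ v\in\mathbb S\cap\mathbb B(v_0,t)\}.$$
Lemma 12 gives
$$\|D_zA_1v-D_{z'}A_1v'\|\le K\|z-z'\|^{1/2}+2\|v-v'\|+K\xi^{-1/4}.$$
So $U$ has diameter at most $Kt$. Its covering number at radius $u$ is at most $(Kt/u)^{3d}$ for $K\xi^{-1/4}\le u\le Kt$. For smaller $u$ it is at most $(K\xi/u)^d$, by Fact 10.

Dudley's inequality bounds the width of $U$ by $K\sqrt d\,(t+\xi^{-1/4}\sqrt{\log\xi})\le Kt\sqrt d$. Hence the convex hull of $U$ is a $t$-piece.

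**Proof of Part 4.** With $t=1/2$, the last construction covers $\{D_xA_1v:x,v\in\mathbb S\}$ by $K^d$ pieces. This set therefore has width at most $K\sqrt d$. Apply Chevet's inequality and concentration. ∎

## D Upper bounds

We choose absolute constants in the following order: a small $\delta$, then large $K_0$, $K_1$, $K_2$, and finally $\xi_0$. The constant in $O(\delta)$ does not depend on these choices. Put $r:=K_0/\xi$.

### D.1 Random test vectors

A *sample* $\omega=(x,v,h)$ consists of independent uniform points $x,v\in\mathbb S$ and $h\in\mathbb B(0,1/2)$, independent of the weights. Put
$$T:=xx^\top+r(I-xx^\top),\qquad z_\pm:=x+Th\pm rv,\qquad D_\pm:=D_{z_\pm}.$$
The points $z_\pm$ lie in the cone generated by $\mathbb B(x,3r)$. We use two types of test vector:
$$\text{Type 1:}\quad s:=D_xA_1v,$$
$$\text{Type 2:}\quad s:=\frac{\phi(A_1z_+)-\phi(A_1z_-)}{2r}=\frac{D_++D_-}2A_1v+\frac{D_+-D_-}{2r}A_1(x+Th). \tag{6}$$
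Then $\sigma\le\|A_2s\|$ for Type 1, and $\lambda\le\|A_2s\|$ for Type 2.

Call $x$ *regular* if $\|\Sigma_x-I\|\le\delta$ and $\Xi(x,3r)\le e^{K_1d}$. In that case
$$\kappa(x,3r)\le\kappa_0:=8\sqrt{K_1/\xi}\le\delta .$$
For regular $x$ and both types, $s-D_xA_1v$ is odd and $\kappa_0$-Lipschitz in $v$, with norm at most $\kappa_0$. Put
$$Y:=s/\|s\|,\qquad Y_0:=D_xA_1v/\|D_xA_1v\| .$$
Then $|\,\|s\|-1|\le2\delta$ and $\|Y-Y_0\|\le4\kappa_0$.

Call $\omega$ *admissible* if $x$ is regular, $|\langle v,x\rangle|\le\delta$, and
$$\sigma_{\min}\big((D_+-D_-)A_1T\big)\ge c_0r^{3/2}, \tag{7}$$
where $c_0$ is a small absolute constant.

**Lemma 16.** With probability at least $1-e^{-d}$ over $A_1$, we have $\Pr_\omega[\omega\text{ is admissible}]\ge c$.

*Proof.* The event $|\langle v,x\rangle|\le\delta$ has probability $\beta\ge c\delta$. Fix a sample in this event. The angle between $z_+$ and $z_-$ is of order $r$, and their unit bisector $e$ satisfies $\|e-x\|=O(r)$. Let $Q$ be their kernel. For any $y$ and $w:=Ty/r$,
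$$w^\top(I-Q)w\ge cr\big(r^2\|w\|^2+\|(I-ee^\top)w\|^2\big)\ge cr\|y\|^2 .$$
The first step uses the eigenvalues of $I-Q$. The second uses $|\langle y,x\rangle|\le r\|w\|$ and
$$\|(I-xx^\top)y\|=\|(I-xx^\top)w\|\le\|(I-ee^\top)w\|+O(r)\|w\| .$$
So (3) for the pair $z_\pm$, with both vectors equal to $w$, implies (7).

By Lemma 13, Lemma 11 and (2), we can choose the constants so that (7) or regularity fails with probability at most $e^{-d}/2$. By Markov's inequality, the admissible samples then have measure at least $\beta/2$, except with probability $e^{-d}$. ∎

### D.2 Anti-concentration

**Lemma 17.** Fix $A_1$, a regular $x$, a unit vector $e\in\mathbb R^n$ and $u>0$. The probability over $(v,h)$ that $\omega$ is admissible and $\mathrm{sn}(Y,e)\le u$ is at most

- $K^du^{d-1}$ for Type 1,
- $K^d\xi^{d/2}u^{2d-1}$ for Type 2.

*Proof.* Split the event according to the sign of $\langle Y,e\rangle$ and the pair $(D_+,D_-)$. By regularity there are at most $K^d$ classes. Take two samples in one class, with parameters $(v,h)$ and $(\tilde v,\tilde h)$. Then $\|s-\eta\tilde s\|\le Ku$, where $\eta=\|s\|/\|\tilde s\|$.

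Let $P=D_x$ for Type 1 and $P=D_+D_-$ for Type 2. In both cases $Ps=PA_1v$ and $\sigma_{\min}(PA_1)\ge\sqrt{1-\delta}-2\kappa_0\ge1/2$. Hence $\|v-\eta\tilde v\|\le Ku$. Since $v$ and $\tilde v$ are unit vectors, it follows that $|\eta-1|$, $\|v-\tilde v\|$ and $\|s-\tilde s\|$ are all at most $Ku$.

So, within a class, $v$ is confined to a set of measure $(Ku)^{d-1}$. For Type 2, (6) and (7) also give $\|h-\tilde h\|\le Ku/\sqrt r$. This confines $h$ to a set of measure $(Ku\sqrt\xi)^d$. ∎

### D.3 A scalar inequality

For $\tau\in[0,1)$ define
$$\Phi(\tau):=\max_{0\le y\le1}\frac{1-y}{(1-\tau y)^3}.$$
This function is nondecreasing. For $\tau\ge1/3$ the maximum is at $y=(3\tau-1)/(2\tau)$, and $\Phi(\tau)=\frac4{27\tau(1-\tau)^2}$.

**Lemma 18.** Put $j:=\max\{m-3d+4,0\}$.

- Part 1. $\mathbb E(1-\tau\zeta^2)^{-m/2}\le K\sqrt d\,\Phi(\tau)^{(d-2)/2}(1-\tau)^{-(1+j)/2}$.
- Part 2. If $a=1-\theta/\pi$ and $1/3\le a^2<1$, then $\sin^2\theta\cdot\Phi(a^2)<0.943$.

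*Proof.* **Proof of Part 1.** The density of $\zeta$ is at most $K\sqrt d\,(1-z^2)^{(d-3)/2}$, and $m/2\le\frac32(d-2)+1+j/2$. So the expectation is at most
$$K\sqrt d\,\Phi(\tau)^{(d-2)/2}(1-\tau)^{-j/2}\int_{-1}^1\frac{\mathrm dz}{\sqrt{1-z^2}\,(1-\tau z^2)} .$$
The integral equals $\pi/\sqrt{1-\tau}$.

**Proof of Part 2.** Euler's product for $\sin\theta=\sin\pi a$ gives
$$\sin^2\theta\cdot\Phi(a^2)=\frac{4\pi^2}{27}\prod_{i\ge2}\Big(1-\frac{a^2}{i^2}\Big)^2 .$$
This decreases in $a$. Since $\Phi(1/3)=1$, its value at $a^2=1/3$ is $\sin^2(\pi/\sqrt3)<0.943$. ∎

### D.4 Separated pairs

Let $c_1$ be a small absolute constant, and let $\theta_0$ satisfy
$$K_2/\xi\le\theta_0\le1/2,\qquad j\log(1/\theta_0)\le c_1d. \tag{8}$$
This implies $m\le3.1d$.

Let $\omega'=(y,v',h')$ be an independent sample, with vectors $s',Y',Y_0'$, and let $\theta$ be the angle between $x$ and $y$. Call the pair *separated* if $\sin\theta\ge\theta_0$ and (3) holds for all vectors. This event depends only on $(x,y,A_1)$. By Fact 10 and Lemma 13,
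$$\Pr[\text{not separated}]\le(K\theta_0)^{d-1}+K^d\int_0^\infty\theta^{d-2}e^{-cn\theta}\,\mathrm d\theta\le(K\theta_0)^{d-1}. \tag{9}$$

**Lemma 19.** Under (8), for both types,
$$\mathbb E\big[\mathbf 1[\omega,\omega'\text{ admissible and separated}]\cdot\mathrm{sn}(Y,Y')^{-m}\big]\le K .$$

*Proof.* Fix $A_1$, an admissible $\omega$, a regular $y$ separated from $x$, and $h'$. We first average over all $v'\in\mathbb S$.

Let $E_y$ be the range of $D_yA_1$, and let $\tau$ be the squared norm of the projection of $Y_0$ onto $E_y$. Minimizing (3) over $w$ gives
$$1-\tau\ge\tfrac{1-\delta}{1+\delta}\,v^\top(I-Q^2)v .$$
We have $\|I-Q^2\|\le4\theta/\pi$, and $v$ is within $2\delta$ of a unit vector $v_0\perp x$. By Lemma 13,
$$\tau\le\|Qv_0\|^2+O(\delta)\theta\le\max\{a^2,0.352\}+O(\delta)\theta. \tag{10}$$
Since $1-a^2\ge\theta/\pi$, this implies $1-\tau\ge\theta/6$.

**Case 1: $|\langle x,y\rangle|\le0.1$ and $|\langle v,y\rangle|\le0.1$.** Here $a^2\le0.283$, and the parameter $\nu$ of $v_0$ satisfies $\nu^2\le0.011+O(\delta)$. So Lemma 13 and (10) give $\tau\le0.3$.

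The function $f(v'):=\langle Y,s'\rangle/(1-2\delta)$ is odd, and $|\langle Y,Y'\rangle|\le|f|$. Its Lipschitz constant is at most $\sqrt\tau+O(\delta)\le\sqrt{0.31}$. With $\psi:=\arcsin|\zeta|$,
$$\mathbb E_{v'}\,\mathrm{sn}(Y,Y')^{-m}\le\mathbb E(1-0.31\psi^2)^{-m/2}\le\mathbb E(\cos\psi)^{-0.31m}.$$
The first step is Part 3 of Fact 10. The second follows by integrating $\psi/(1-0.31\psi^2)\le\tan\psi$, which holds because $\psi\cot\psi\le1-\psi^2/3$.

For $d\ge100$, the last expectation is at most
$$K\sqrt d\int_0^{\pi/2}(\cos\psi)^{0.039d-2}\,\mathrm d\psi\le K .$$
For $d<100$, the middle expectation is at most $K$, since $1-0.31\psi^2\ge0.23$. So Case 1 contributes at most $K$.

**Reduction in the other cases.** We have $\mathrm{sn}(Y_0,Y_0')\ge\sqrt{1-\tau}\ge\sqrt{\theta_0/6}$. For large $K_2$, this is at least $8\kappa_0/\delta$. Hence $\mathrm{sn}(Y,Y')\ge(1-\delta)\,\mathrm{sn}(Y_0,Y_0')$.

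Since $\|\Sigma_y-I\|\le\delta$, the law of $Y_0'$ has density at most $e^{O(\delta)d}$ with respect to the uniform law on the unit sphere of $E_y$. Under the uniform law, $\langle Y_0,Y_0'\rangle$ is distributed as $\sqrt\tau\,\zeta$. Lemma 18 now gives
$$\mathbb E_{v'}\,\mathrm{sn}(Y,Y')^{-m}\le K\sqrt d\,e^{O(\delta)d}\,\Phi(\tau)^{(d-2)/2}(1-\tau)^{-(1+j)/2}. \tag{11}$$

**Case 2: Case 1 fails and $a^2\le0.352$.** By (10), $\tau\le0.36$, and $\Phi(0.36)<1.005$. The probability over $y$ that Case 1 fails is at most $2\Pr[|\zeta|>0.1]\le K\sqrt d\cdot0.99^{d/2}$. By (11), the contribution is at most
$$Kd\,e^{O(\delta)d}\,0.995^{d/2}\,2^{j/2}.$$

**Case 3: $a^2>0.352$.** By (10) and $1-a^2\ge\theta/\pi$, we have $\Phi(\tau)\le(1+O(\delta))\Phi(a^2)$. Integrate (11) against the density of $\theta$, and apply Part 2 of Lemma 18. The contribution is at most
$$Kd\,e^{O(\delta)d}\,0.943^{d/2}\int_{\theta_0}^\pi(6/\theta)^{(1+j)/2}\,\mathrm d\theta\le Kd\,e^{O(\delta)d}\,0.943^{d/2}(6/\theta_0)^{j/2}.$$

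For small $\delta$, Cases 2 and 3 together contribute at most $Ke^{-cd}(6/\theta_0)^{j/2}$. By (8), this is at most $K$ when $c_1$ is small. ∎

### D.5 The second moment

**Lemma 20.** Suppose that (8) holds.

- Part 1. $\sigma$ is typically at most $(K\theta_0)^{\gamma_1}$.
- Part 2. If $2d\le m\le3d-3$ and $\theta_0=K_2/\xi$, then $\lambda$ is typically at most $(K/\xi)^{\gamma_2}$.

*Proof.* Use Type 1 with $X=\sigma$ for Part 1, and Type 2 with $X=\lambda$ for Part 2. For $\epsilon>0$, let $p$ be as in Fact 9, and define
$$Z:=\Pr_\omega[\omega\text{ admissible},\ \|A_2Y\|\le\epsilon],$$
$$\mathcal E(A_1):=\mathbb E_{\omega,\omega'}\big[\mathbf 1[\omega,\omega'\text{ admissible}]\min\{\mathrm{sn}(Y,Y')^{-m},1/p\}\big].$$
If $Z>0$, then $X\le2\epsilon$. On the event of Lemma 16 we have $\mathbb E[Z\mid A_1]\ge cp$. Fact 9 gives $\mathbb E[Z^2\mid A_1]\le p^2\mathcal E$. By Cauchy–Schwarz, on that event,
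$$\Pr[X\le2\epsilon\mid A_1]\ge c/\mathcal E. \tag{12}$$

If $\epsilon\ge1$, then $\mathcal E\le2$. Otherwise $1/p\le(c\epsilon)^{-m}$. By Lemma 19, separated pairs contribute at most $K$ to $\mathbb E\,\mathcal E$.

For the remaining pairs, average over $(v',h')$, using Lemma 17 at the scales $u=2^ic\epsilon$ for $i\ge1$. The resulting series is geometric, because $m>d-1$ for Type 1 and $m>2d-1$ for Type 2. Multiplying by (9), we obtain
$$\mathbb E\,\mathcal E\le K+K^d\theta_0^{d-1}\cdot\begin{cases}\epsilon^{-(m-d+1)}&\text{for Type 1},\\ \xi^{d/2}\epsilon^{-(m-2d+1)}&\text{for Type 2}.\end{cases}$$

Take $\epsilon=(K\theta_0)^{\gamma_1}$ for Type 1 and $\epsilon=(K/\xi)^{\gamma_2}$ for Type 2. Then $\mathbb E\,\mathcal E\le K$. By (12) and Markov's inequality, for every $q\ge2$,
$$\Pr[X\le2\epsilon\mid A_1]\ge c/q$$
with probability at least $1-e^{-d}-1/q$. The choice $q=2$ gives $\Pr[X\le2\epsilon]\ge c$.

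Now take $q=d$. On $\mathcal G$, $X$ is a $2$-Lipschitz function of $A_2$. Given $A_1$, it therefore deviates from its mean by more than $u$ with probability at most $2e^{-mu^2/8}$. So its conditional mean is at most $2\epsilon+K\sqrt{(\log d)/d}$. A second use of the same tail bound gives the statement with probability $1-K/d$.

Both exponents are at least $1/4$, so the factor $2$ can be absorbed into $K$. ∎

## E Proofs of the main results

**Proof of Theorems 5 and 6.** For the lower bounds, use Parts 1 and 2 of Lemma 15, with $t=(c/\xi)^{\gamma_1}$ and $t=(c/\xi)^{\gamma_2}$ respectively. Both exponents are at least $1/2$, so $t\le\xi^{-1/2}$. The resulting probabilities are at most $K^mc^{d-1}$ and $K^mc^{(d-2)/2}$. Since $m\le3d-3\le6(d-2)$, both are at most $e^{-d}$ for small $c$. It remains to add $\Pr[\mathcal G^c]\le e^{-d}$.

For the upper bounds, the hypotheses imply (8) with $\theta_0=K_2/\xi$. Apply Lemma 20. ∎

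**Proof of Theorem 7.** Put $\Delta:=m-3d+3\ge1$.

**Proof of Part 1.** We have $m-2d+1\ge\max\{d-2,\ m/4\}$. So Part 2 of Lemma 15 gives $\lambda\ge c\xi^{-1/2}$ with probability at least $1-2e^{-d}$.

Let $t:=e^{-K_3m/\Delta}$, with $K_3$ a large constant. If $t<\xi^{-1/5}$, then $\log\xi\le5K_3\ell$, and the preceding bound suffices. Otherwise $\ell=m/\Delta$, and Part 3 of Lemma 15 gives $\Pr[\mathcal G,\ \lambda\le t]\le K^me^{-K_3m}\le e^{-d}$.

**Proof of Part 2.** Here $j=\Delta+1$. Take $\theta_0:=\max\{K_2/\xi,\ e^{-c_1d/j}\}$.

If $\theta_0\le1/2$, then (8) holds, $\gamma_1\in[1/4,1/2]$, and $d/j\ge cm/\Delta$. Lemma 20 gives the claim. If $\theta_0>1/2$, then $\ell\le K$, and Part 4 of Lemma 15 suffices. ∎

**Proof of Corollary 8.** As $d\to\infty$, we have $\gamma_1\to1/(\alpha-1)$ and, for $\alpha>2$, $\gamma_2\to1/(2\alpha-4)$. The additive error $K\sqrt{(\log d)/d}$ tends to zero. So Theorems 5–7 give the orders of $\sigma$ and $\lambda$ with probability tending to one.

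**Proof of Part 1.** By Lemma 4,
$$\tfrac12w^2C(x)^\top C(x)\preceq\nabla^2L_{\rm reg}(x)\preceq\tfrac32w^2C(x)^\top C(x).$$
For positive definite $H$ and $H'$, the norm of $H^{-1}H'$ is at least its spectral radius, which equals $\max_{v\neq0} v^\top H'v/v^\top Hv$. So, for any fixed $y\ne0$,
$$\frac{\sigma_{\min}(C(y))^2}{3\sigma^2}\le N_\star\le\frac{3\max_x\|C(x)\|^2}{\sigma^2}.$$
The numerator on the right is bounded by Lemma 15. On $\mathcal G$, the restriction of $A_2$ to the range of $D_yA_1$ is an $m\times d$ Gaussian matrix. Hence $\sigma_{\min}(C(y))\ge\frac12(1-\alpha^{-1/2})-o(1)$ with probability tending to one. Therefore $N_\star\asymp\sigma^{-2}$.

**Proof of Part 2.** Let $\Pi:=I-\mathbf 1\mathbf 1^\top/m$. By Lemma 15, $\|F(x)\|\le KR$ on $\mathbb B(0,R)$. For logits of that size, every softmax probability lies between $e^{-2KR}/m$ and $e^{2KR}/m$.

The softmax Jacobian, as a quadratic form, is the variance under these probabilities. So it lies between $e^{-2KR}\Pi/m$ and $e^{2KR}\Pi/m$. Averaging it along the segment from $F(x^*)$ to $F(x)$ gives
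$$L(x)\asymp m^{-2}\|\Pi(F(x)-F(x^*))\|^2 .$$
By homogeneity, $m^2\mu_\star$ is comparable to the square of the lower Lipschitz constant of $\Pi F$. Up to an isometry and the factor $\sqrt{(m-1)/m}$, the map $\Pi F$ is a network satisfying Assumption 3 with $m-1$ outputs. Theorems 6 and 7 complete the proof. ∎
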